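# Tracking hidden states in a random kinetic Ising model: a sharp threshold for inference from matrix–vector products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of unobserved spins in a kinetic Ising model with independent Gaussian couplings of strength $k$, when a fraction $\lambda$ of the $N$ spins is recorded for $T$ steps. The predictor has unlimited computing power, but accesses the couplings only through matrix–vector products. We take $N\to\infty$ first.

If the initial state is known, there is a sharp threshold as $k\to\infty$, at a fraction $\lambda_c(k)$ of order $(\log k)/k$ which we determine to leading order. Above it, a number of products independent of $N$ recovers almost all hidden spins, except in the last $O(\log\log k)$ steps. Below it, every algorithm with at most $cN$ products, where $c=c(k,\lambda,T)>0$, is close to chance after $\log_2\log k+O(1)$ steps. If the initial state is unknown, such algorithms stay close to chance for a small constant $\lambda$, whatever the value of $k$. In contrast, the time averaged Bayes error is small as soon as $\lambda k$ and $\lambda T$ are large (for $\lambda\le1/2$).

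## 1. Introduction

Kinetic Ising models with hidden spins are a standard test case for inference from partial recordings of a network. Exact averaging over the hidden spins is expensive, and several mean field approximations have been developed [2–4]. Bachschmid-Romano and Opper [1] used the replica method to compute a benchmark, the Bayes error for independent Gaussian couplings. They solved their order parameter equations by iteration and reported that the error vanishes at strong coupling. They also proposed that cavity equations should give an efficient algorithm for the posterior magnetizations.

In this paper we ask how far such algorithms can go. Their basic operation is to multiply a vector by the coupling matrix or its transpose. We allow any adaptive sequence of these products, with arbitrary computations in between. For fixed $k$ and $T$ and all but countably many $\lambda$, we prove that the best error attainable with $o(N)$ products is given by the *least* solution of the equations of [1].

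Our main result concerns strong coupling, where this solution can be far from Bayes optimal. Suppose the observer knows the initial state. Thermal noise flips a fraction of order $1/k$ of the spins in each step, and chaos spreads these flips through the network in $\log_2\log k+O(1)$ steps. We find the observed fraction needed to correct them in time:

$$\lambda_c(k)\sim\frac{a_*}{\Psi(\log_2\log k)}\,\frac{\log k}{k}\qquad(k\to\infty).$$

Here $a_*$ is an explicit constant and $\Psi$ is a positive periodic function with mean 2. For long records, a fraction $O(1/k)$ is enough for the Bayes predictor. Algorithms with $o(N)$ products therefore need more observations by a factor of order at least $\log k$ with a known initial state, and of order at least $k$ without one.

Gaps between message passing and Bayes inference are familiar from the binary perceptron [5]. Feed-forward models with a fresh matrix in each layer are treated in [6, 7], and a known initial state resembles the seed used in spatial coupling [8]. The closest lower bounds concern static problems:

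- Message passing is optimal among first order methods with a bounded number of iterations [9, 10].
- A logarithmic number of adaptive products is necessary for principal component analysis [11].
- In the spiked Wigner model, message passing is optimal among polynomials of degree $o(N)$, under a stability condition [12].

These results do not cover our problem, where the signal is itself generated by repeated application of the matrix being queried. Our proof combines the Gaussian conditioning of [13, 14] with a change of measure and a matrix valued stopping rule.

## 2. The model and inference from matrix–vector products

Let $J=kW/\sqrt N$, where $W$ is an $N\times N$ matrix of independent standard Gaussians. The spins $x_t\in\{\pm1\}^N$, $0\le t\le T$, start from a uniform $x_0$. They are updated independently according to

$$P(x_{t+1,i}=x\mid x_t,J)=p(x\mid h_{t,i}),\qquad p(x\mid h)=\frac{1+x\tanh kh}{2},\qquad h_t=\frac{Wx_t}{\sqrt N}.$$

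The observer receives the trajectories $s$ of the first $\lfloor\lambda N\rfloor$ spins, where $0<\lambda<1$. We distinguish an *unknown start*, as in [1], from a *known start*, where all of $x_0$ is also given. Let $t_0$ be the first time with hidden spins, so that $t_0=0$ or $1$ respectively.

A *query* consists of choosing $v\in\mathbb R^N$ and receiving $Jv$ or $J^\top v$. An algorithm is any measurable, possibly randomized, rule for choosing queries and then predicting the hidden spins. We write $\hat\varepsilon_t$ for the fraction of hidden spins that it gets wrong at time $t$. Since $N$ queries reveal $J$, they suffice for Bayes optimal prediction.

The parameters $k$, $\lambda$ and $T\ge2$ are fixed as $N\to\infty$. In this limit

$$x_t\cdot x_{t'}/N\to0\quad(t\ne t'),\tag{1}$$

and the empirical law of $(h_{t,i},x_{t+1,i})$ converges to that of a standard Gaussian $h$ with $x\sim p(\cdot\mid h)$. These standard facts are recalled in Appendix B.

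## 3. Order parameter analysis

For $q\in[0,1]$ and $r\ge0$, consider the single site problem

$$\omega\sim N(0,q),\qquad h=\omega+\sqrt{1-q}\,\xi,\qquad x\sim p(\cdot\mid h),\qquad y=rx+\sqrt r\,\zeta,$$

with independent standard Gaussians $\xi,\zeta$. The value $r=\infty$ means that $x$ is observed. Put

$$\mu(\omega)=E[x\mid\omega],\qquad m=E[x\mid\omega,y],\qquad g=E[k(x-\tanh kh)\mid\omega,y].$$

Then $g=\partial_\omega\log P(y\mid\omega)$, which gives

$$g=\frac{(m-\mu)\,\mu'}{1-\mu^2},\qquad (1-q)\,g=E[h-\omega\mid\omega,y].\tag{2}$$

Define the continuous functions

$$Q(q,r)=Em^2,\qquad R(q,r)=Eg^2,\qquad \varepsilon(q,r)=\tfrac12(1-E|m|).$$

Lowering $q$ or $r$ degrades the observations. Hence $Q$ and $R$ are nondecreasing, and $\varepsilon$ is nonincreasing, in both arguments. For finite $r$ we have $Q<1$ and $R(q,r)<R(q,\infty)\le k^2$. Also $\frac12(1-\sqrt Q)\le\varepsilon\le\frac12(1-Q)$.

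The order parameter equations are, for $t_0\le t\le T-1$,

$$q_t=\lambda+(1-\lambda)Q(q_{t-1},r_t),\qquad r_t=\lambda R(q_t,\infty)+(1-\lambda)R(q_t,r_{t+1}).\tag{3}$$

The boundary conditions are $r_T=0$, together with $q_{-1}=0$ for an unknown start or $q_0=1$ for a known start. In the first case these are the equations of [1], whose variables are related to ours by $q_t=\lambda+(1-\lambda)Q(t)$ and $r_t=-i\hat Q(t)$.

Iteration from zero increases to the least solution $(q^*,r^*)$, which is nondecreasing in $\lambda$. Write $\varepsilon_t^*=\varepsilon(q^*_{t-1},r^*_t)$. We call numbers $q_t\in(0,1)$, $r_t>0$ a *barrier* if they satisfy (3) with both equalities replaced by "$>$". A barrier is also a barrier for every smaller $\lambda$, and it lies above the least solution.

**Theorem 1.** *Fix $k,\lambda,T$, either type of start, and $\eta>0$.*

*(a) For every barrier there is $c>0$ such that every algorithm with at most $cN$ queries satisfies, with probability tending to one,*
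$$\hat\varepsilon_t\ge\varepsilon(q_{t-1},r_t)-\eta\qquad\text{for all }t_0\le t\le T.$$

*(b) A message passing algorithm, with a number of queries independent of $N$, satisfies $\hat\varepsilon_t\le\varepsilon_t^*+\eta$ for all these $t$, with probability tending to one.*

The proofs are in Appendices A and B. The least solution at any $\lambda'>\lambda$ is a barrier at $\lambda$, and a monotone function has only countably many jumps. Thus, for all but countably many $\lambda$, the optimal error with $o(N)$ queries is exactly $\varepsilon_t^*$.

## 4. Propagation of information at strong coupling

Write $\Delta=1-q$ and $f(q)=Q(q,0)$. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. At $k=\infty$, the functions $f(q)$ and $R(q,\infty)$ become

$$F(q)=\frac2\pi\arcsin q,\qquad \rho(q)=\frac1\Delta E\,\psi\big(\sqrt{q/\Delta}\,\xi\big),\qquad\text{where }\psi(z)=\frac{\phi(z)^2}{\Phi(z)\Phi(-z)}.$$

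The map $F$ is the familiar overlap map of asymmetric networks (see [15]). The first step after a known state is governed by

$$M(r)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}E\,\mathrm{sech}^2(\beta+rx+\sqrt r\,\zeta)\,d\beta,$$

where $x=\pm1$ has mean $\tanh\beta$. The following estimates are proved in Appendix C.

**Lemma 2.** *For $q<1$, and also for $q=1$ in (iv):*

*(i) $F'(q)e^{-1/(k^2\Delta)}\le f'(q)\le F'(q)$ and $F(q)-4/k\le f(q)\le F(q)$.*

*(ii) $1-Q(q,r)\ge e^{-r}(1-f(q))$, and*
$$re^{-2r}f'(q)\le R(q,r)\le re^{4r}f'(q),\qquad R(q,r)\le rR(q,\infty).$$

*(iii) $R(q,\infty)\le2/(\pi\Delta)$. The function $\sqrt\Delta\,\rho(q)$ extends to a positive continuous function on $[0,1]$, and $R(q,\infty)/\rho(q)\to1$ uniformly as $k\sqrt\Delta\to\infty$.*

*(iv) If $k\ge2$ and $\Delta\le k^{-3}$, then $k(1-Q(q,r))\le Ce^{-r/2}$. As $k\to\infty$, the left side tends to $M(r)$, uniformly in such $q$ and in bounded $r$.*

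Linearizing (3) suggests that the information which later observations carry about the present state is $\lambda S(q)$, where

$$S(q)=\sum_{n\ge0}\rho(F^n(q))\,(F^n)'(q)$$

and $F^n$ is the $n$th iterate. The series converges locally uniformly on $[0,1)$, because $F^n(q)\to0$ and $F'(0)=2/\pi<1$.

**Lemma 3.** *There is a positive continuous function $\Psi$, with period 1 and mean 2, such that*
$$S(1-\Delta)\sim\frac{\Psi(\log_2\log(1/\Delta))}{\Delta\log(1/\Delta)}\qquad(\Delta\to0).$$

*Proof.* We use the classical Böttcher construction. In the coordinate $u=\log(1/\Delta)$, the inverse of $F$ is

$$G(u)=-\log(2\sin^2z),\qquad z=\tfrac\pi4e^{-u}.$$

It satisfies $G(0)=0$ and

$$G'(u)=2z\cot z\in[\pi/2,2),\qquad G'(u)=2-O(e^{-2u}).\tag{4}$$

In particular $G^n(u)\ge(\pi/2)^nu$. The derivatives of $2^{-n}G^n$ therefore decrease, locally uniformly on $(0,\infty)$, to a positive continuous function which tends to 1 at infinity. So $L=\lim2^{-n}G^n$ exists, and it satisfies $L\circ G=2L$ and $L(u)\sim u$.

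The function $\theta(q)=\log_2L(\log(1/\Delta))$ is then an increasing $C^1$ diffeomorphism from $(0,1)$ to $\mathbb R$, with $\theta(F(q))=\theta(q)-1$. As $q\to1$,

$$\theta(q)=\log_2\log(1/\Delta)+o(1),\qquad \theta'(q)\sim\frac1{\Delta\log(1/\Delta)\log2}.$$

Since $(F^n)'(q)=\theta'(q)/\theta'(F^n(q))$, we have $S(q)=\theta'(q)\sum_{n\ge0}(\rho/\theta')(F^n(q))$. Define

$$\Psi(\theta(q))=\frac1{\log2}\sum_{n\in\mathbb Z}(\rho/\theta')(F^n(q)).$$

Near $q=1$ we have $\rho/\theta'=O(\sqrt\Delta\log(1/\Delta))$. Hence the terms with $n<0$ converge locally uniformly, and their sum tends to zero as $q\to1$. This proves the asymptotic formula, continuity and periodicity.

The mean of $\Psi$ is $(\log2)^{-1}\int_0^1\rho$. Let $\omega_q$ be a Brownian motion. By Itô's formula, the conditional entropy of $\mathrm{sign}(\omega_1)$ given $\omega_q$ has derivative $-\rho(q)/2$. It falls from $\log2$ to 0, so $\int_0^1\rho=2\log2$. ∎

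The next lemma shows that $S$ is stable under the errors caused by finite $k$. Put $\delta_k=k^{-1/5}$.

**Lemma 4.** *Fix $C_1$ and let $k\to\infty$. Suppose $q_t\in[0,1)$ and $\pi_t>0$, $t\ge1$, satisfy*

$$k^{-3/2}\le1-q_1\le\frac{C_1}k,\qquad \left|\log\frac{1-q_{t+1}}{1-F(q_t)}\right|\le\delta_k,\qquad\left|\log\frac{\pi_t}{F'(q_t)}\right|\le\delta_k.$$

*Define $S^n_{n+1}=0$ and $S^n_t=R(q_t,\infty)+\pi_tS^n_{t+1}$ for $t\le n$. Then, uniformly in these sequences:*

*(i) $S_1^n=(1+o(1))S(q_1)$ for $n\ge2\log_2\log k$;*

*(ii) $S^n_t=O(k^{3/4})$ for $2\le t\le n$;*

*(iii) for every $\eta>0$ and large $k$, $q_t\le\eta$ whenever $t\ge\log_2\log k+C(\eta)$.*

*Proof.* Let $\tilde q_t=F^{t-1}(q_1)$. By (4), $F$ contracts the coordinate $u$ by a factor $2/\pi$. Hence the $u$-coordinates of $q_t$ and $\tilde q_t$ differ by at most $3\delta_k$. Since $\theta(\tilde q_t)=\log_2\log k-t+O(1)$, this gives (iii).

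The function $\log F'$ is $\frac12$-Lipschitz in $u$, so $\pi_t=F'(\tilde q_t)e^{O(\delta_k)}$. Lemma 2(iii) gives $R(q_t,\infty)=(1+o(1))\rho(\tilde q_t)$, uniformly in $t$. The $j$th term of $S_t^n$ is thus the $j$th term of $S(\tilde q_t)$, multiplied by $(1+o(1))e^{O(j\delta_k)}$.

After at most $\log_2\log k+O(1)$ terms, consecutive terms of $S(\tilde q_t)$ have ratio below $0.7$. The factors $e^{O(j\delta_k)}$ and the tail beyond $2\log_2\log k$ terms are therefore negligible. This proves (i), and it gives $S^n_t\le2S(\tilde q_t)$ for all $t\le n$. Finally, $S(q)\le C/(1-q)$ by Lemma 3, and $1-\tilde q_t\ge\frac2\pi\sqrt{1-q_1}$ for $t\ge2$. This proves (ii). ∎

## 5. Results

The function $M$ is positive and continuous, and it decays exponentially. Define

$$a_*=\max_{r>0}\,rM(r),\qquad \lambda_c(k)=\frac{a_*}{S(1-1/k)}\sim\frac{a_*\log k}{k\,\Psi(\log_2\log k)}.$$

By Lemma 3, uniformly for $v$ in compact subsets of $(0,\infty)$,

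$$\lambda_c(k)\,S(1-v/k)\to a_*/v.\tag{5}$$

**Theorem 5 (known start).** *For every $\eta\in(0,1)$ there are $k_0,C,c_0>0$ such that the following hold for all $k\ge k_0$ and all $T$, with probability tending to one as $N\to\infty$.*

*(a) If $\lambda\le(1-\eta)\lambda_c(k)$, there is $c=c(k,\lambda,T,\eta)>0$ such that every algorithm with at most $cN$ queries has*
$$\hat\varepsilon_t\ge\tfrac12-\eta\qquad\text{for }\ \log_2\log k+C\le t\le T.$$

*(b) If $\lambda\ge(1+\eta)\lambda_c(k)$, message passing with a number of queries independent of $N$ has*
$$\hat\varepsilon_t\le e^{-c_0\sqrt k}\qquad\text{for }\ 1\le t\le T-\lceil2\log_2\log k\rceil.$$

*Proof of (a).* It suffices to construct a barrier at $\lambda=(1-\eta)\lambda_c$. Let $r_1$ maximize $rM(r)$, and set

$$1-q_1=\frac{(1-\eta/2)M(r_1)}{k},\qquad1-q_{t+1}=e^{-\delta_k}(1-F(q_t)),\qquad\pi_t=e^{\delta_k}F'(q_t).$$

For $2\le t\le T$, set $r_t=(1+\delta_k)\lambda S_t^{T-1}$. By Lemma 4(ii), these $r_t$ are $O(k^{-1/4}\log k)=o(\delta_k)$.

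The forward inequality at $t=1$ reads $1-q_1<(1-\lambda)(1-Q(1,r_1))$. It holds by Lemma 2(iv). For $2\le t\le T$, Lemma 2(i) and (ii) give

$$(1-\lambda)(1-Q(q_{t-1},r_t))\ge(1-\lambda)e^{-r_t}(1-F(q_{t-1}))>1-q_t.$$

For the backward inequalities, the same lemma gives, for $1\le t\le T-1$,

$$\lambda R(q_t,\infty)+(1-\lambda)R(q_t,r_{t+1})\le\lambda R(q_t,\infty)+\pi_tr_{t+1}<(1+\delta_k)\lambda S_t^{T-1}.$$

For $t\ge2$ the right side is $r_t$. For $t=1$, note that $S_1^n$ increases with $n$. By Lemma 4(i) and (5), the right side is then at most

$$(1+o(1))\frac{(1-\eta)a_*}{(1-\eta/2)M(r_1)}<r_1.$$

So we have a barrier. By Lemma 4(iii), $Q(q_{t-1},r_t)\le q_t\le\eta^2$ at the stated times. Theorem 1(a), with accuracy $\eta/2$, completes the proof.

*Proof of (b).* By monotonicity we may take $\lambda=(1+\eta)\lambda_c$. Let $(q,r)$ be the least solution and $n=\lceil2\log_2\log k\rceil$. We show that

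$$1-q_t\le k^{-3}\ \text{ and }\ t+1\le T-n\quad\Longrightarrow\quad r_{t+1}\ge c'\sqrt k,\tag{6}$$

with an absolute constant $c'>0$. Lemma 2(iv) then gives $1-q_{t+1}\le1-Q(q_t,r_{t+1})\le Ce^{-c'\sqrt k/2}\le k^{-3}$, and the same exponential bound for $\varepsilon^*_{t+1}$. Induction from $q_0=1$ and Theorem 1(b) will finish the proof.

We first claim that, for any $\Delta\in[k^{-3/2},C_1/k]$ with $\Delta\ge1-q_{t+1}$,

$$r_{t+1}\ge(1-o(1))\,\lambda S(1-\Delta).\tag{7}$$

Put $q'_1=1-\Delta$, $q'_{j+1}=f(q'_j)$ and $\pi_j=e^{-\delta_k}F'(q'_j)$. By (3) and monotonicity, $q'_j\le q_{t+j}$ for $j\le n$. These sequences satisfy the hypotheses of Lemma 4, because $1-q'_j\ge k^{-3/2}$ and Lemma 2(i) bounds the relative errors by $O(k^{-1/4})$.

Set $r'_j=\lambda S_j^n$. For $j\ge2$ we have $r'_j=o(\delta_k)$, so Lemma 2(i) and (ii) give

$$r'_j=\lambda R(q'_j,\infty)+\pi_jr'_{j+1}\le\lambda R(q'_j,\infty)+(1-\lambda)R(q'_j,r'_{j+1})\qquad(1\le j\le n).$$

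Backward induction from $r'_{n+1}=0$ yields $r'_j\le r_{t+j}$. Lemma 4(i) now gives (7).

Write $r=r_{t+1}$. By Lemma 2(iv), we may use $\Delta=\max(Ce^{-r/2}/k,\,k^{-3/2})$ in (7). Lemma 3 then gives $r\ge c'\min(e^{r/2},\sqrt k)$. Either $r\ge c'\sqrt k$, or $r$ is bounded by an absolute constant.

In the second case, use instead $\Delta=1-Q(q_t,r)=(1+o(1))M(r)/k$. Equations (5) and (7) give $rM(r)\ge(1+\eta-o(1))a_*$, which contradicts the definition of $a_*$. This proves (6). ∎

Without the initial state, strong coupling does not remove the obstruction.

**Theorem 6 (unknown start).** *For all $k>0$, $T\ge2$ and $\lambda\le1/100$ there is $c>0$ such that every algorithm with at most $cN$ queries has*
$$\hat\varepsilon_t\ge\tfrac12-\tfrac32\sqrt\lambda\qquad\text{for all }0\le t\le T,$$
*with probability tending to one. The same bound holds for $\varepsilon^*_t$.*

*Proof.* Take $q_t=10\lambda$ and $r_t=2.5\lambda$. For $q\le0.1$, Lemma 2 gives

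$$Q(q,r)\le F(q)+r\le0.64\,q+r,\qquad R(q,\infty)\le0.71.$$

Thus $Q\le8.9\lambda$, and the right sides of (3) are at most $9.9\lambda$ and $0.71(\lambda+2.5\lambda)<2.5\lambda$. We have a barrier, and its error is at least $\frac12(1-\sqrt{8.9\lambda})>\frac12-\frac32\sqrt\lambda$. ∎

## 6. A comment on Bayes optimal inference

The failures above are not caused by a lack of information. A random coding argument shows this, and confirms that the Bayes error of long records vanishes at strong coupling, as reported in [1].

**Proposition 7.** *For every $\eta>0$ there is $C$ such that, if $C/k\le\lambda\le1/2$ and $T\ge C/\lambda$, the Bayes error averaged over $0\le t\le T$ has upper limit at most $\eta$ as $N\to\infty$. This holds even with an unknown start.*

*Proof.* Let $X$ be the true trajectory and $X'$ a posterior sample. Call a trajectory typical if its Gram matrix $(x_t\cdot x_{t'}/N)$ is $\preceq2I$ and its probability given $J$ is at least $e^{-N(1+T/k)}$. The mean entropy of one spin update tends to a limit of at most

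$$\frac1{k\sqrt{2\pi}}\int(\log2\cosh\beta-\beta\tanh\beta)\,d\beta=\frac{\pi^2}{6k\sqrt{2\pi}}<\frac1k.$$

By the facts in Section 2, $X$ is typical with probability tending to one. So is $X'$, which has the same joint law with $J$.

Call the pair far if $x_t\cdot x'_t/N\le1-\eta$ for at least $\eta T$ times $t<T$. Since $P(s\mid J)\ge P(X\mid J)$,

$$P(\text{both typical, far})\le e^{N(1+T/k)}\sum E_J\big[P(X\mid J)P(X'\mid J)\big].$$

The sum is over far pairs which satisfy the Gram conditions and agree on all observed sites.

Group these pairs by their joint Gram matrix $\Gamma\preceq4I$, which takes polynomially many values. For fixed $\Gamma$, the summand factorizes over sites. Each factor is the probability of two single spin trajectories driven by Gaussian fields $(h_t,h'_t)_{t<T}$, with covariances given by $\Gamma$. The group therefore contributes at most $\pi_\Gamma^{\lfloor\lambda N\rfloor}$, where $\pi_\Gamma$ is the probability that these two trajectories agree.

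Let $\chi_t=\min(1,(h_t)_+,(h'_t)_-)$. When $\chi_t>0$, the next two spins agree with probability at most $1/2$. Hence $\pi_\Gamma\le E\exp(-\vartheta\sum_t\chi_t)$ for $0\le\vartheta\le\log2$.

For a far pair, $E\sum_t\chi_t\ge aT$ for some $a=a(\eta)\in(0,1)$. Also, $\sum_t\chi_t$ is a $2\sqrt T$-Lipschitz function of a standard Gaussian vector. Gaussian concentration with $\vartheta=a/4$ gives

$$\pi_\Gamma\le e^{-\vartheta aT+2\vartheta^2T}=e^{-a^2T/8}.$$

The probability of a far pair thus tends to zero if $\lambda a^2/8>1/T+1/k$. For a pair which is not far, the time averaged disagreement on hidden sites is at most $3\eta+2/T$. The Bayes predictor does at least as well as a posterior sample, and rescaling $\eta$ proves the claim. ∎

For example, take $\lambda=1/100$ with $k$ and $T$ large. The time averaged Bayes error is then arbitrarily small, while iterating (3) from zero gives an error of at least $0.35$. Passing below $0.35$ requires $\Theta(N)$ queries.

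## 7. Outlook

We have located the limit of inference from $o(N)$ matrix–vector products, and have determined its tracking threshold at strong coupling. These lower bounds concern access to the couplings. They do not exclude a polynomial time algorithm which reads the whole matrix.

The constant $c$ in our bounds depends on $T$, and records whose length grows with $N$ remain to be treated. We have also not decided whether the periodic function $\Psi$ is constant.

## Appendix A. Proof of the lower bound

We prove Theorem 1(a). Put $d=T-t_0$, and let $X$ be the $N\times d$ matrix with columns $x_{t_0},\dots,x_{T-1}$. Let $D_q,D_r$ be the $d\times d$ diagonal matrices of the barrier, and let $3\kappa$ be the smallest gap in its inequalities.

We write $|\cdot|$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. Constants may depend on $k,\lambda,T,\eta$ and the barrier. They do not depend on $N$, on the algorithm, or on the small parameter $\delta$ introduced below. We may therefore condition on the random seed of the algorithm.

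### A.1. Blurring the fields

For an unknown start, put $b=0$ and $W'=W$. For a known start, condition on $x_0$ and put

$$b=h_0,\qquad W'=W+(b'-b)x_0^\top/\sqrt N,$$

where $b'$ is an independent standard Gaussian vector. Then $W'$ is standard Gaussian and independent of $b$. We give $b$ to the algorithm. One query to $W'$ reveals $b'$, after which queries to $W$ can be simulated by queries to $W'$. So we assume that the algorithm queries $W'$.

Let $\Xi$ be an independent $N\times d$ standard Gaussian matrix, and put

$$H=WX/\sqrt N,\qquad K=W'X/\sqrt N+\delta\Xi.$$

Let $P_0$ be the law under which the spins $x=(x_{t_0},\dots,x_T)$ are uniform and independent of the Gaussian variables. Define

$$\Theta(K)=\prod_i\Big[2p(x_{t_0,i}\mid b_i)\prod_{t=t_0}^{T-1}2p(x_{t+1,i}\mid K_{it})\Big].$$

The true law is $P=\Theta(H)P_0$. Set $P_1=\Theta(K)P_0$.

By (1) and the law of large numbers, with $P$-probability tending to one we have both $\sum_{i,t}|K_{it}-H_{it}|\le\delta dN$ and the event $\mathcal G=\{\|X^\top X/N-I\|\le\delta^2\}$. Since $\log p$ is $2k$-Lipschitz in the field, every event $\mathcal E$ satisfies

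$$P(\mathcal E)\le o(1)+e^{2kd\delta N}P_1(\mathcal E\cap\mathcal G).\tag{8}$$

### A.2. The law of the answers

After padding and orthogonalizing, we may assume that there are exactly $n_*\le2cN+4$ queries. They are $W'v_j$ for odd $j$ and $W'^\top u_j$ for even $j$, and each of the families $(v_j)$ and $(u_j)$ is orthonormal. Let $V_j$ and $U_j$ be the projectors onto the spans of the $v$'s and the $u$'s up to step $j$.

For odd $j$, put $a_j=X^\top v_j/\sqrt N$. We define recursively *completed answers* $z_j\in\mathbb R^N$, together with

$$\Sigma_j=\delta^2I+\frac{X^\top(I-V_j)X}N,\qquad\Omega_j=\sum_{l\le j,\ l\text{ odd}}z_la_l^\top,\qquad w_j=(K-\Omega_j)\Sigma_j^{-1}.$$

Put $\sigma_j^2=1-a_j^\top\Sigma_{j-1}^{-1}a_j>0$ for odd $j$, and $\beta_j=w_j^\top u_j/\sqrt N$ for even $j$. With fresh standard Gaussian vectors $\xi_j$, set

$$z_j=\begin{cases}(I-U_j)W'v_j+U_j(w_{j-1}a_j+\sigma_j\xi_j),&j\text{ odd},\\ (I-V_j)W'^\top u_j+V_j(X\beta_j+\xi_j),&j\text{ even}.\end{cases}$$

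The components of the true answers that have been replaced are known from earlier queries. Hence the run through step $n$, and also the next query, are functions of the *data* $(b,s,Z)$, where $Z=(z_1,\dots,z_n)$.

Under $P_0$, condition on $(b,x,K,z_1,\dots,z_{j-1})$, and abbreviate $U=U_{j-1}$ and $V=V_{j-1}$. The unexplored block $(I-U)W'(I-V)$ is a standard Gaussian block conditioned on the linear observation

$$(I-U)(K-\Omega_{j-1})=(I-U)W'(I-V)X/\sqrt N+\delta(I-U)\Xi.$$

Apply Gaussian regression to each row, in an orthonormal basis of the range of $I-U$. This gives

$$z_j\sim\begin{cases}N(w_{j-1}a_j,\ \sigma_j^2I),&j\text{ odd},\\ N(X\beta_j,\ \Gamma_j),&j\text{ even},\end{cases}\tag{9}$$

where $\Gamma_j=I-(I-V_j)X\Sigma_j^{-1}X^\top(I-V_j)/N$. Note that $\Gamma_j\preceq I$ and $\det\Gamma_j=\delta^{2d}/\det\Sigma_j$. The same conditional laws hold under $P_1$, because $\Theta(K)$ depends only on $(b,x,K)$.

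Let $\phi_\Sigma$ denote the centred Gaussian density with covariance $\Sigma$, applied independently to the rows when its argument is an $N\times d$ matrix. At an odd step, Bayes' formula says that $\phi_{\Sigma_{j-1}}(K-\Omega_{j-1})$ times the density in (9) equals $\phi_I(z_j)\phi_{\Sigma_j}(K-\Omega_j)$. Hence the $P_0$-density of $(K,Z)$ given $(b,x)$ is

$$\phi_{\Sigma_n}(K-\Omega_n)\prod_{j\text{ odd}}\phi_I(z_j)\prod_{j\text{ even}}\phi_{\Gamma_j}(z_j-X\beta_j).\tag{10}$$

Let $A_n$ and $B_n$ have as rows the $a_j^\top$ and the $\beta_j^\top$ with $j\le n$. We say that the run is *inside* at step $n$, an event denoted by $\mathcal I_n$, if

$$A_n^\top A_n\preceq D_q,\qquad B_n^\top B_n\preceq D_r.\tag{11}$$

The event $\mathcal I_0$ always holds. On $\mathcal I_n\cap\mathcal G$ we have $I-D_q\preceq\Sigma_j\preceq2I$ for $j\le n$.

We need one more consequence of (9). For odd $l$, write $z_l=w_{l-1}a_l+\sigma_l\xi'_l$. Then

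$$w_l=w_{l-1}-\xi'_l\gamma_l^\top,\qquad\gamma_l=\sigma_l\Sigma_l^{-1}a_l,$$

and $\sum_{l\le n}|\gamma_l|^2\le C$ on $\mathcal I_n\cap\mathcal G$.

The variables $Y_{jl}=u_j^\top\xi'_l$, for even $j$ and odd $l>j$, are independent standard Gaussians under $P_1$. Indeed, the $u_j$ are orthonormal and are chosen before step $l$. Set all other entries of $Y$ to zero. Then $E\|Y\|\le2\sqrt{n_*}$, so for any $\alpha>0$ and $n_*\le\alpha^2N/16$,

$$P_1(\|Y\|>\alpha\sqrt N)\le e^{-\alpha^2N/8}.\tag{12}$$

On $\mathcal I_n\cap\mathcal G\cap\{\|Y\|\le\alpha\sqrt N\}$, summing the increments of $w$ gives

$$\sum_{j\le n+1,\ j\text{ even}}\big|\beta_j-w_n^\top u_j/\sqrt N\big|^2\le C\alpha^2.\tag{13}$$

### A.3. A reference model with independent sites

Fix deterministic matrices $\hat A,\hat B$ satisfying (11), with rows $\hat a_j^\top,\hat\beta_j^\top$. Put

$$\hat\Sigma=I-\hat A^\top\hat A,\qquad\hat\Omega=\sum_{j\text{ odd}}z_j\hat a_j^\top,\qquad\hat w=(K-\hat\Omega)\hat\Sigma^{-1}.$$

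Define $\hat P$ in the same way as $P_1$, including the factor $\Theta(K)$, but with (10) replaced by

$$\phi_{\hat\Sigma}(K-\hat\Omega)\prod_{j\text{ odd}}\phi_I(z_j)\prod_{j\text{ even}}\phi_I(z_j-X\hat\beta_j).\tag{14}$$

Under $\hat P$ the sites are independent, $K$ has independent standard Gaussian entries, and $x_{t+1,i}\sim p(\cdot\mid K_{it})$. Queries and predictions are the same functions of the data as before.

Let $\Lambda=N+|K|^2+\|Z\|^2$. The matrix $Z$ is a standard Gaussian matrix plus a matrix of norm $O(\sqrt N)$. Gaussian concentration and Jensen's inequality give a constant $\vartheta_0>0$ with

$$\hat Ee^{\vartheta\Lambda}\le e^{C\vartheta N}\qquad(0\le\vartheta\le\vartheta_0,\ n\le N).\tag{15}$$

**Lemma 8.** *There is $c_1>0$ such that, for $n\le c_1N$ and large $N$, the following hold outside an event of $\hat P$-probability at most $e^{-c_1N}$, uniformly in $\hat A,\hat B$:*

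$$\Lambda\le C_0N,\qquad X^\top V_{n+1}X/N\preceq D_q,\qquad\hat w^\top U_{n+1}\hat w/N\preceq D_r-\kappa I,\tag{16}$$

*and a given prediction computed from the data has $\hat\varepsilon_t\ge\varepsilon(q_{t-1},r_t)-\eta$ for all $t$.*

*Proof.* The first bound follows from (15).

At one site, the odd coordinates of $Z$ are a degraded version of a vector $\omega\sim N(0,D_q)$, where $K-\omega\sim N(0,I-D_q)$ is independent of $\omega$. This uses $\hat A^\top\hat A\preceq D_q$. Likewise, the even coordinates are a degraded version of $y=D_rx+D_r^{1/2}\zeta$, because $\hat B^\top\hat B\preceq D_r$.

With these stronger observations, the blocks $(\omega_{t-1},K_{t-1},x_t,y_t)$ are independent copies of the problem in Section 3, with parameters $(q_{t-1},r_t)$. In the first block, $b$ plays the role of $\omega_{t_0-1}$. At an observed site $r_t$ is replaced by $\infty$.

Shifting the Gaussian variable $K$ at one site gives, for $v\in\mathbb R^d$,

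$$\hat E[e^{v\cdot\hat w_i}\mid\text{data}]=e^{v^\top\hat\Sigma^{-1}v/2}\;\hat E\Big[\prod_t\frac{p(x_{t+1,i}\mid K_{it}+v_t)}{p(x_{t+1,i}\mid K_{it})}\;\Big|\;\text{data}\Big].$$

The ratio is at most $e^{2k\|v\|_1}$. Hence the rows of $\hat w$ are uniformly sub-Gaussian given the data. Differentiation at $v=0$ shows that $\hat w_{it}$ has the same conditional mean as $k(x_{t+1,i}-\tanh kK_{it})$.

Let $\mathsf X$ be either $X$ or $\hat w$, and put $\mathsf M=\hat E[\mathsf X\mid\text{data}]$. The rows of $\mathsf M$ are independent and bounded. By conditional Jensen, their second moment matrices can only increase under the stronger observations. For those observations the matrices are diagonal, since the blocks are independent and the variables are centred. Their averages over sites are the right sides of (3), up to $o(1)$.

Let $D$ be $D_q$ or $D_r$, according to the choice of $\mathsf X$. Hoeffding's inequality now gives $\mathsf M^\top\mathsf M/N\preceq D-2\kappa I$, except with exponentially small probability.

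Next let $\Pi$ be a projector of rank at most $n+1$ determined by the data. Given the data, the rows of $\mathsf X-\mathsf M$ are independent, centred and uniformly sub-Gaussian. A $\frac12$-net of the unit sphere in the range of $\Pi$ gives

$$\hat P\big(|\Pi(\mathsf X-\mathsf M)|>\alpha'\sqrt N\big)\le2d\,5^{n+1}e^{-\alpha'^2N/C}.$$

For a small constant $\alpha'$, the two bounds imply $\mathsf X^\top\Pi\mathsf X/N\preceq D-\kappa I$. This proves (16).

Finally, given the data, prediction errors at different hidden sites are independent. The minimal conditional error probabilities are themselves independent across sites, with means at least $\varepsilon(q_{t-1},r_t)$. Two applications of Hoeffding's inequality prove the last claim. ∎

### A.4. Comparison of the two models

The pairs satisfying (11) form a bounded set in dimension $nd$. This set contains a $\delta$-net, in Frobenius norm, with at most $(C/\delta)^{nd}$ points.

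Consider the part of $\mathcal I_n\cap\mathcal G$ on which $(A_n,B_n)$ is within $\delta$ of a net point $(\hat A,\hat B)$. There,

$$\|\Sigma_n-\hat\Sigma\|\le C\delta,\qquad|\Omega_n-\hat\Omega|\le\delta\|Z\|,\qquad|w_n-\hat w|\le C\delta\sqrt\Lambda.\tag{17}$$

The first factors of (10) and (14) therefore have ratio at most $e^{C\delta\Lambda}$. For the even factors we use $\phi_{\Gamma_j}\le(2/\delta^2)^{d/2}\phi_I$, together with

$$\sum_{j\text{ even}}\big(|z_j-X\hat\beta_j|^2-|z_j-X\beta_j|^2\big)\le C\delta\,|X|\,(\|Z\|+|X|)\le C\delta\Lambda.$$

On this part of the space we conclude that

$$\frac{dP_1}{d\hat P}\le(2/\delta^2)^{nd}e^{C\delta\Lambda}.\tag{18}$$

Suppose also that $\|Y\|\le\alpha\sqrt N$ and that (16) holds. The first condition of $\mathcal I_{n+1}$ follows because $A_{n+1}^\top A_{n+1}=X^\top V_{n+1}X/N$. By (13) and (17),

$$B_{n+1}^\top B_{n+1}\preceq D_r-\kappa I+C(\alpha+\delta)I.$$

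So the second condition follows too, if $\alpha$ and $\delta$ are small. We fix such an $\alpha$, independently of $\delta$.

If the algorithm violates Theorem 1(a), then either $\mathcal I_n\setminus\mathcal I_{n+1}$ occurs for some $n<n_*$, or $\mathcal I_{n_*}$ occurs and the prediction is too accurate. In either case, on $\mathcal G\cap\{\|Y\|\le\alpha\sqrt N\}$, the exceptional event of Lemma 8 occurs for a nearby net point. (For $n=n_*$ we append a dummy query.)

Apply (18), the Cauchy–Schwarz inequality and (15), and sum over $n$ and the net. With (8) and (12), the probability of a violation is at most

$$o(1)+e^{2kd\delta N}\Big[e^{-\alpha^2N/8}+(n_*+1)(C/\delta)^{3n_*d}\,e^{C\delta N-c_1N/2}\Big].$$

Choose $\delta$ small and then $c$ small. The bound tends to zero. ∎

## Appendix B. Forward–backward message passing

We use the following result of Yang [16, Theorem 2.10 and Remark 2.12]. Let $\bar W=W/\sqrt N$. Start with finitely many standard Gaussian vectors independent of $W$. Form a fixed number of further vectors, by products with $\bar W$ or $\bar W^\top$ and by polynomially bounded coordinatewise functions. Then empirical averages of polynomially bounded functions of the coordinates converge almost surely.

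The limits are expectations over scalar variables, which we denote by the same letters as the vectors. Coordinatewise functions act on them directly. Products are represented as follows.

- A product $\bar Wv$ carries a centred Gaussian $G_v$, with $EG_vG_{v'}=Evv'$. Products $\bar W^\top u$ carry a second such family $G'_u$. The two families and the initial variables are independent.
- Let $\sum c_uG'_u$ be the $L^2$ projection of $v$ on the span of the earlier $G'_u$. Then $\bar Wv$ is represented by $G_v+\sum c_uu$. The same rule holds with the two families exchanged.

The dynamics is such a computation, with the thermal noise generated from the initial vectors. By induction, the $h_t$ are represented by independent standard Gaussians and the $x_t$ by independent centred spins. This gives the facts quoted in Section 2.

To prove Theorem 1(b), first suppose that each site is observed independently with probability $\lambda$. Let $(q^n,r^n)$ be the iterates of (3) from zero. We construct vectors $\omega_t^n,y_t^n$ such that the blocks $(\omega^n_{t-1},h_{t-1},x_t,y^n_t)$ are represented by independent copies of the single site problem with parameters $(q^n_{t-1},r^n_t)$, independent of which sites are observed.

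Start with zero vectors. For a known start, keep $\omega_0^n=h_0$ throughout. The construction is the analogue for this model of multi-layer message passing [6].

Given step $n$, compute $m_t^n$ from $(\omega^n_{t-1},y^n_t)$ and $g_t^n$ from $(\omega_t^n,y^n_{t+1})$, using the functions of Section 3. At observed sites, use the spin in place of $y$. These functions are bounded, and

$$Em^n_tm^n_{t'}=Em^n_tx_{t'}=q_t^{n+1}\delta_{tt'},\qquad Eg^n_tg^n_{t'}=r_t^{n+1}\delta_{tt'}.$$

The correction term in $\bar Wm_t^n$ is a deterministic linear combination of earlier vectors $g$, which the observer knows. Subtract it to obtain $\omega_t^{n+1}=G_{m_t^n}$. This variable has the required covariances with the fields $h$.

The variable $g_t^n$ depends on the family $G$ only through $(\omega_t^n,h_t)$. By (2), its projection on that family is $r_t^{n+1}(h_t-\omega_t^n)$. Hence, with $m_t^{-1}=0$,

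$$y_t^{n+1}:=\bar W^\top g_t^n+r_t^{n+1}m_t^{n-1}\quad\text{is represented by}\quad r_t^{n+1}x_t+G'_{g_t^n}.$$

This completes the induction. The predictor $\mathrm{sign}(m_t^n)$ has limiting error $\varepsilon(q^n_{t-1},r^n_t)$, which tends to $\varepsilon_t^*$ as $n\to\infty$.

For a fixed set of $\lfloor\lambda N\rfloor$ observed sites, use only a $\mathrm{Binomial}(N,\lambda')$ number of them, with $\lambda'<\lambda$. By exchangeability of the sites, the result above applies with $\lambda'$. Each finite iterate is continuous in $\lambda'$, so we may take $\lambda'$ close to $\lambda$. ∎

## Appendix C. Single site estimates

We prove Lemma 2. Write $x=\mathrm{sign}(h+\nu/k)$, where $\nu$ has distribution function $(1+\tanh z)/2$ and variance $\pi^2/12<1$.

*(i)* Let $p_q$ be the standard bivariate Gaussian density with correlation $q$, and let $\nu'$ be an independent copy of $\nu$. Gaussian differentiation gives

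$$f'(q)=E\mu'(\omega)^2=4E\,p_q(\nu/k,\nu'/k),\qquad F'(q)=4p_q(0,0).$$

The upper bound on $f'$ is immediate, and the lower bound is Jensen's inequality. Integrate from $f(0)=F(0)=0$, using

$$\int_0^\infty\Delta^{-1/2}\min\big(1,(k^2\Delta)^{-1}\big)\,d\Delta=4/k.$$

*(ii)* Condition on $\omega$, and realize $y$ as $rx$ plus a Brownian motion at time $r$. The posterior mean satisfies $dm=v\,dB$, where $v=1-m^2$ and $B$ is the innovation Brownian motion. Itô's formula gives

$$\partial_rEv=-Ev^2,\qquad\partial_rEv^2=E[v^2(4m^2-2v)].$$

With $v_0=1-\mu^2$, it follows that

$$v_0e^{-r}\le Ev\le v_0,\qquad v_0^2e^{-2r}\le Ev^2\le\min(v_0^2e^{4r},\,v_0).$$

Now use $E(m-\mu)^2=\int_0^rEv^2$, equation (2), and $E\mu'^2=f'$.

*(iii)* Put $\tau=1/(k\sqrt\Delta)$. Let $n_\tau$ and $N_\tau$ be the density and distribution function of $\xi+\tau\nu$. Then

$$R(q,\infty)=\frac1\Delta E\,\psi_\tau(\omega/\sqrt\Delta),\qquad\psi_\tau(z)=\frac{n_\tau(z)^2}{N_\tau(z)N_\tau(-z)},\qquad n_\tau(z)=E[\xi;\ \xi+\tau\nu>z].$$

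Among events of a given probability, a half-line maximizes the partial expectation of $\xi$. Hence $\psi_\tau\le\sup\psi=2/\pi$, the standard bound for one-bit quantization of a Gaussian.

Hölder's inequality gives $\psi_\tau(z)\le4N_\tau(-|z|)^{1/2}\le Ce^{-c|z|}$ for $\tau\le1$. Therefore $\psi_\tau\to\psi$ as $\tau\to0$, both uniformly and in $L^1$. For $q\le1/2$, uniform convergence proves the claims. For $q\ge1/2$, use $L^1$ convergence in

$$\sqrt\Delta\,R(q,\infty)=\frac1{\sqrt{2\pi q}}\int\psi_\tau(z)\,e^{-z^2\Delta/(2q)}\,dz.$$

*(iv)* A Gaussian integral gives $E[\sqrt{1-m^2}\mid\omega]=e^{-r/2}\sqrt{1-\mu^2}$. Put $\beta=k\omega$, so that $\mu=E\tanh(\beta+k\sqrt\Delta\,\xi)$. Since $k\sqrt\Delta\le k^{-1/2}$, we have $\sqrt{1-\mu^2}\le Ce^{-|\beta|}$, and $\mu\to\tanh\beta$ as $k\to\infty$.

The density of $\beta$, multiplied by $k$, is bounded and tends to $(2\pi)^{-1/2}$. The bound follows from $1-m^2\le\sqrt{1-m^2}$. The limit follows by dominated convergence, since $m=\tanh(\mathrm{artanh}\,\mu+y)$. ∎

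## References

[1] L. Bachschmid-Romano and M. Opper, Inferring hidden states in a random kinetic Ising model: replica analysis, *J. Stat. Mech.* P06013 (2014).

[2] B. Dunn and Y. Roudi, Learning and inference in a nonequilibrium Ising model with hidden nodes, *Phys. Rev. E* 87, 022127 (2013).

[3] J. Tyrcha and J. Hertz, Network inference with hidden units, *Math. Biosci. Eng.* 11, 149 (2014).

[4] C. Battistin, J. Hertz, J. Tyrcha and Y. Roudi, Belief propagation and replicas for inference and learning in a kinetic Ising model with hidden spins, arXiv:1412.1727.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, Optimal errors and phase transitions in high-dimensional generalized linear models, *PNAS* 116, 5451 (2019).

[6] A. Manoel, F. Krzakala, M. Mézard and L. Zdeborová, Multi-layer generalized linear estimation, arXiv:1701.06981.

[7] H.-B. Chen and J. Xia, Free energy of multi-layer generalized linear models, arXiv:2108.12615.

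[8] F. Krzakala, M. Mézard, F. Sausset, Y. F. Sun and L. Zdeborová, Statistical-physics-based reconstruction in compressed sensing, *Phys. Rev. X* 2, 021005 (2012).

[9] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, *COLT* (2020).

[10] A. Montanari and Y. Wu, Statistically optimal first order algorithms: a proof via orthogonalization, arXiv:2201.05101.

[11] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *STOC* (2018).

[12] D. Fu, C. Jones, Y. Sohn and A. S. Wein, Degree-$o(n)$ optimality of approximate message passing, arXiv:2611.35830.

[13] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Commun. Math. Phys.* 325, 333 (2014).

[14] M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Trans. Inf. Theory* 57, 764 (2011).

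[15] B. Derrida, Dynamical phase transition in nonsymmetric spin glasses, *J. Phys. A* 20, L721 (1987).

[16] G. Yang, Tensor programs III: neural matrix laws, arXiv:2009.10685.
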